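# A Short Proof of the Guarantee for Randomized Outlier Location in Noisy Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short proof of the main theorem of Li and Haupt on locating the outlier columns of a noisy low-rank matrix from random sketches. The original proof rests on the dual certificate analysis of Outlier Pursuit. We replace that analysis by two comparisons of a minimizer with explicit feasible points. Apart from elementary linear algebra and a net argument, the only tool is the matrix Chernoff inequality. The theorem is obtained with its original constants, with explicit thresholds, and under a weaker condition on the outliers that does not involve the condition number.

## I. INTRODUCTION

Our subject is the detection of outlying columns from few linear measurements. The data matrix is

$$M=L+C+N\in\mathbb R^{n_1\times n_2},\tag{1}$$

where $L$ has rank $r$, the $k$ nonzero columns of $C$ are the outliers, and $N$ is noise. The task is to find the positions of the outliers.

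Li and Haupt [1], extending their noiseless method [2], proposed a two-step procedure for this task called RACOS-N. It learns a subspace by running the convex program Outlier Pursuit (OP) [3], [4] on a small sketch of $M$, and then tests every column against that subspace. Their main result [1, Theorem II.1] says that the outliers are found exactly, with high probability.

### A. Overview of Our Contribution

The difficulty in that theorem is to control the low-rank part of an OP solution. It generally differs from the true low-rank matrix even without noise, so there is no obvious candidate whose optimality one could certify. We use no candidate. We modify an arbitrary solution in two ways, and observe that neither can lower the objective.

1. Projecting the inlier block onto the true row space shows that the solution is accurate on the inliers, whatever the outliers are.
2. Moving a little of one column from the low-rank part to the sparse part shows that every column has small leverage. A few outliers therefore cannot add a significant new direction.

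The resulting two estimates bound the inlier and outlier residuals directly. The Gaussian specialization in [1] and its separate algorithm for missing data are not treated here.

### B. Algorithm for Noisy Observations

We analyze the procedure of [1] without change.

---

**Algorithm 1** RACOS-N [1]

**Input:** $M$, $\gamma\in(0,1)$, parameters $\lambda,\alpha,\varepsilon_1,\varepsilon_2$, and random matrices $\Phi\in\mathbb R^{m\times n_1}$, $\Psi\in\mathbb R^{q\times m}$.

**Initialize:** Form $S$ by keeping each column of the $n_2\times n_2$ identity independently with probability $\gamma$. Let $n$ be the number kept.

**Step 1:** Measure $Y=\Phi MS$. Take any solution $(X,Z)$ of the OP problem

$$\min_{X,Z}\ \|X\|_*+\lambda\|Z\|_{1,2}\quad\text{s.t.}\quad\|Y-X-Z\|_F\le\varepsilon_1.\tag{2}$$

Obtain $X_\alpha$ from $X$ by setting to zero all singular values that are at most $\alpha$.

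**Step 2:** Let $\widehat Q$ be the projection onto the orthogonal complement of the column space of $X_\alpha$. Measure $\Psi\widehat Q\Phi M$, and let $z_j$ be the Euclidean norm of its $j$-th column.

**Output:** $\widehat{\mathcal I}_C=\{j:z_j>\varepsilon_2\}$.

---

### C. Comparison with Existing Works

The only earlier proof of the theorem that we know is the one in [1]. It transfers the structural assumptions to each sketch in turn, adapts the noisy analysis of Xu, Caramanis and Sanghavi [3] to the spectral norm, and applies a perturbation theorem for projections. The analysis in [3] requires an oracle problem and a dual certificate for its solution. Table I lists what replaces these steps.

TABLE I. INGREDIENTS OF THE TWO PROOFS

| Step | Proof in [1], using [3] | This paper |
|---|---|---|
| Analysis of OP | Oracle problem and dual certificate | Two feasible comparisons |
| Noise in OP | Tangent space error decomposition | The same two comparisons |
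| Residual bounds | Projection perturbation theorem | Triangle inequality |
| Sketching | Subspace embedding; binomial, hypergeometric and matrix tails | Subspace embedding; matrix Chernoff |

The closest antecedent of our argument is the work of McCoy and Tropp. The leverage bound in item 2 is theirs [4, Theorem 3.2], proved by duality for $\varepsilon_1=0$. We include a direct proof for all $\varepsilon_1$. Comparison with a feasible point is standard in compressed sensing [5], and projection onto a row space is a familiar device in low-rank representation [6]. We have not seen the comparison in item 1, or its combination with the leverage bound, elsewhere. Our two sketching lemmata are standard [7], [8], and versions of them appear in [1], [2].

Other analyses address different settings. Chen et al. [9] extend the oracle method to missing entries, and Zhang et al. [10] impose a further condition on the outliers. Agarwal, Negahban and Wainwright [11] give a primal analysis of a program with an extra spikiness constraint, but their error bound does not vanish with the noise. Related algorithms are studied in [12], [13].

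### D. Notation

For a matrix $F$, we write $F_{:,j}$ for its $j$-th column, $F^*$ for its transpose, $F^\dagger$ for its pseudoinverse, and $\sigma_i(F)$ for its $i$-th largest singular value (zero beyond the rank). Its column space is $\operatorname{col}(F)$, and $Q_F$ is the orthogonal projection onto $\operatorname{col}(F)^\perp$. The standard basis vectors are $e_j$.

Euclidean and spectral norms are both written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|F\|_{1,2}=\sum_j\|F_{:,j}\|$. We use the standard inequalities $\|F\|\le\|F\|_F\le\|F\|_{1,2}$, $|\sigma_i(F)-\sigma_i(H)|\le\|F-H\|$, and

$$\|FH\|_*\le\|F\|_*\|H\|,\qquad \|FH\|_*\le\tfrac12\left(\|F\|_F^2+\|H\|_F^2\right).\tag{3}$$

## II. MAIN RESULTS

### A. Preliminary Assumptions

Two standard notions enter the statement.

**Definition II.1** (Column Incoherence). *Let $L$ have rank $r$, compact singular value decomposition (SVD) $L=U\Sigma V^*$, and $n_L$ nonzero columns. It is column incoherent with parameter $\mu\in[1,n_L/r]$ if $\|V^*e_j\|^2\le r\mu/n_L$ for all $j$.*

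**Definition II.2** (Distributional Johnson–Lindenstrauss (JL) Property). *A random matrix $\Phi$ with $m$ rows has this property, with rate $f>0$, if every fixed $x\ne0$ and $\varepsilon\in(0,1)$ satisfy*

$$\Pr\left(\left|\|\Phi x\|^2-\|x\|^2\right|\ge\varepsilon\|x\|^2\right)\le2e^{-mf(\varepsilon)}.\tag{4}$$

### B. Guarantees for Noisy Observations

*1) Structural Assumptions:* Let $\mathcal I_C$ index the $k$ nonzero columns of $C$, and call the other indices inliers. As in [1], assume that

- **(d1)** $L$ has rank $r$, with $1\le r<\min\{n_1,n_2\}$;
- **(d2)** the nonzero columns of $L$ are those at the $n_L=n_2-k$ inliers;
- **(d3)** $L$ is column incoherent with parameter $\mu$;
- **(d4)** $\|Q_LC_{:,i}\|>\tau_1\|C_{:,i}\|$ for all $i\in\mathcal I_C$, where $\tau_1\in(0,1)$.

Let $\eta>0$ satisfy $\|N_{:,j}\|\le\eta$ for all $j$. (In [1], $\eta$ is the largest of these norms.) The conditions on the noise are

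- **(n1)** $\sigma_r(L)>90\sqrt{2\gamma}\,n_2\eta/\tau_1$;
- **(n2)** $\|C_{:,i}\|>\tau_2\eta$ for all $i\in\mathcal I_C$.

We abbreviate

$$K=1+1024\,r\mu,\qquad T=\gamma n_2\eta,\qquad s=\sqrt{\gamma n_2r\mu}.$$

*2) Generic Recovery Guarantees:* We prove the following form of [1, Theorem II.1].

**Theorem II.1** (Accurate Recovery via RACOS-N). *Let $M$ in (1) satisfy (d1)–(d4), (n1) and (n2), with $k\le n_2/(3K)$. Let $\Phi,\Psi,S$ be independent, where $\Phi$ and $\Psi$ have the JL property with rate $f$. Fix $\delta\in(0,1)$ and assume*

$$\gamma\ge\max\left\{\frac{200\log(6/\delta)}{n_L},\ \frac{600K\log(6/\delta)}{n_2},\ \frac{10r\mu\log(6r/\delta)}{n_L}\right\},\tag{5}$$

$$m\ge\frac{5(r+1)+\log(2n_2)+\log(2/\delta)}{f(1/4)},\qquad q\ge\frac{4\log(2n_2/\delta)}{f(1/4)},\tag{6}$$

$$\tau_1\tau_2\ge200\,s.\tag{7}$$

*Run Algorithm 1 with*

$$\lambda=\frac{3\sqrt K}{14\sqrt n},\qquad 18T<\alpha<54T,\qquad\varepsilon_2=62\,s\eta,$$

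*and any tolerance $0\le\varepsilon_1\le\max\{9T,\|\Phi NS\|_F\}$, which may depend on $\Phi$ and $S$. Then, with probability at least $1-3\delta$, both of the following hold:*

**(C1)** *$z_j<\varepsilon_2<z_i$ for all inliers $j$ and outliers $i$, so that $\widehat{\mathcal I}_C=\mathcal I_C$;*

**(C2)** *at most $(\frac32\gamma m+q)n_2$ measurements are taken.*

This statement contains the original one. There are three differences.

First, in place of (7), [1] assumes

$$\tau_1\tau_2>6(\beta+1)(\tau_1/4+1)+90\sqrt{6\gamma}\,\beta\kappa n_2,$$

where $\beta>\sqrt3$ and $\kappa=\sigma_1(L)/\sigma_r(L)$. This implies (7) for every $\beta\ge1$, because $90\sqrt6>200$ and $r\mu\le n_2$.

Second, [1] asserts the existence of a suitable $\alpha\in(18T,54T)$ and of a separating $\varepsilon_2$. Here every such $\alpha$ works, and $\varepsilon_2$ is explicit.

Third, the statement in [1] leaves $\varepsilon_1$ unspecified. Our range includes the noise level $\|\Phi NS\|_F$ of the sketch, the natural choice in the analysis of [3] on which [1] relies. Some upper bound is needed: if $\varepsilon_1\ge\|Y\|_F$, then $X=0$ and the algorithm merely thresholds column lengths, whereas the inliers may be arbitrarily long.

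The proof also gives [1, Corollary II.1].

**Corollary II.1.** *If $\Psi$ is replaced by the $m\times m$ identity in Theorem II.1, then (C1) holds with probability at least $1-2\delta$, and the $mn_2$ entries of $\Phi M$ are the only measurements needed.*

## III. PROOF OF MAIN RESULTS

We state three lemmata, whose proofs are in the Appendix, and then deduce the theorem. The first concerns the row compression.

**Lemma III.1.** *Under the hypotheses of Theorem II.1, with probability at least $1-\delta$,*

$$\tfrac45\|x\|\le\|\Phi x\|\le\tfrac65\|x\|\tag{8}$$

*for all $x$ in the $2n_2$ subspaces $\operatorname{col}([L,\ C_{:,j}])$ and $\operatorname{col}(N_{:,j})$, $1\le j\le n_2$.*

The second concerns the column sampling. Let $b$ be the number of sampled outliers.

**Lemma III.2.** *Under the hypotheses of Theorem II.1, with probability at least $1-\delta$,*

$$\tfrac12\gamma n_2\le n\le\tfrac32\gamma n_2,\qquad b\le\frac{\gamma n_2}{2K},\qquad\sigma_r(V^*S)\ge\sqrt{\gamma/2}.\tag{9}$$

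The third is deterministic, and contains all that we need about OP.

**Lemma III.3.** *Let $Y=[A+E,\ B]$, where $B$ is any matrix with $b$ columns. Suppose that each column of $A$ equals $Aw$ for some $w$ with $\|w\|\le\nu$, and that $\nu<\lambda$ and $b\lambda^2<1$. Let $(X,Z)$ solve (2), and partition $X=[X_1,\ X_2]$ like $Y$. Then*

$$\|X_1-A\|\le\Delta:=\frac{2\lambda}{\lambda-\nu}\|E\|_{1,2}+\varepsilon_1,\qquad\|Q_AX\|\le\frac{\Delta}{\sqrt{1-b\lambda^2}}.$$

*Proof of Theorem II.1.* Fix $\Phi$ and $S$ satisfying (8) and (9), an event of probability at least $1-2\delta$. The algorithm takes $mn+qn_2$ measurements, so (C2) holds. Note that $s\ge1$ by (5).

**The OP solution.** Order the sampled columns with the inliers first. By (d2), $V^*e_i=0$ for each outlier $i$, so $V^*S=[G,\ 0]$. Thus $Y=[A+E,\ B]$, where $A=\Phi U\Sigma G$ and $E$ is the inlier block of $\Phi NS$. By (8), (9) and (n1), $A$ has rank $r$ and

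$$\sigma_r(A)\ge\tfrac45\,\sigma_r(L)\sqrt{\gamma/2}>72T/\tau_1.$$

For every index $j$, sampled or not, put $w_j=G^\dagger V^*e_j$. Since $GG^\dagger=I$ and $n_L\ge\frac89n_2$,

$$\Phi L_{:,j}=Aw_j,\qquad\|w_j\|\le\sqrt{\frac{2r\mu}{\gamma n_L}}\le\nu:=\frac32\sqrt{\frac{r\mu}{\gamma n_2}}.\tag{10}$$

From (9) and the value of $\lambda$,

$$\lambda^2\ge\frac{9\cdot1024\,r\mu}{294\,\gamma n_2}\ge9\nu^2,\qquad b\lambda^2\le\frac nK\cdot\frac{9K}{196\,n}<\frac14.$$

Both $\|E\|_{1,2}$ and $\|\Phi NS\|_F$ are at most $\|\Phi NS\|_{1,2}\le\frac65n\eta\le\frac95T$. In particular, $\varepsilon_1\le9T$. Lemma III.3 therefore applies with $\Delta\le3\cdot\frac95T+9T\le15T$, and gives

$$\|X_1-A\|\le15T,\qquad\|Q_AX\|\le18T.\tag{11}$$

**Thresholding.** Since $X-Q_AX$ has rank at most $r$, (11) yields

$$\sigma_{r+1}(X)\le18T,\qquad\sigma_r(X)\ge\sigma_r(X_1)\ge\sigma_r(A)-15T>54T/\tau_1.$$

So $X_\alpha$ keeps exactly the top $r$ singular values. Then $\|\widehat QX\|=\sigma_{r+1}(X)$ and $I-\widehat Q=XX_\alpha^\dagger$, whence

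$$\|\widehat QA\|\le\|\widehat QX_1\|+15T\le33T,\qquad\|Q_A(I-\widehat Q)\|\le\frac{\|Q_AX\|}{\sigma_r(X)}\le\frac{\tau_1}3.\tag{12}$$

**Residuals.** For an inlier $j$, use (10), (12) and $\nu T=\frac32s\eta$ to get

$$\|\widehat Q\Phi M_{:,j}\|\le\|\widehat QAw_j\|+\|\Phi N_{:,j}\|\le33\nu T+\tfrac65\eta\le51\,s\eta.\tag{13}$$

For an outlier $i$, put $c=C_{:,i}$. Since $\operatorname{col}(A)\subseteq\Phi\operatorname{col}(L)$, we have $Q_A\Phi c=\Phi(c-x)$ for some $x\in\operatorname{col}(L)$. By (8) and (d4), this vector has norm at least $\frac45\tau_1\|c\|$. Hence, by (12),

$$\|\widehat Q\Phi c\|\ge\|Q_A\Phi c\|-\|Q_A(I-\widehat Q)\Phi c\|\ge\left(\tfrac45-\tfrac13\cdot\tfrac65\right)\tau_1\|c\|=\tfrac25\tau_1\|c\|.$$

By (n2) and (7), it follows that

$$\|\widehat Q\Phi M_{:,i}\|\ge80\,s\eta-\tfrac65\eta\ge78\,s\eta.\tag{14}$$

**The last compression.** The $n_2$ vectors $\widehat Q\Phi M_{:,j}$ are independent of $\Psi$. By (4) and (6), $\Psi$ multiplies each of their norms by a factor in $[\frac45,\frac65]$, except with probability at most $2n_2e^{-qf(1/4)}\le\delta$. Since $\frac65\cdot51<62<\frac45\cdot78$, claim (C1) follows from (13) and (14). The total failure probability is at most $3\delta$. $\square$

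Corollary II.1 follows by stopping at (14).

## IV. DISCUSSION

Lemma III.3 also sharpens the noiseless guarantee for OP. Let $Y=L+C$ satisfy (d1)–(d4) with $kr\mu<n_L$. Take $\varepsilon_1=0$ and any $\lambda>\nu=\sqrt{r\mu/n_L}$ with $k\lambda^2<1$. The identity $L_{:,j}=L(VV^*e_j)$ verifies the hypothesis of the lemma, which gives $X_1=A$ and $Q_LX=0$. Thus $\operatorname{col}(X)=\operatorname{col}(L)$. Moreover, $Z$ vanishes on the inliers and $Q_LZ=Q_LC$, so the column support of $Z$ is exactly $\mathcal I_C$.

The corresponding condition in [3, Theorem 1] is $kr\mu\le\frac9{121}n_L$. A known example (see [3] and [14, Example 1]) shows that the constant $1$ cannot be increased. If the data consist of $k$ copies of each of $e_1,\dots,e_{r+1}$, then any one group may be the outliers, and $kr\mu=n_L$ with $\mu=1$.

Our first comparison mixes the inlier columns, and so does not respect a pattern of missing entries. We do not know whether a similarly short argument exists for incomplete observations.

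## V. APPENDIX

### A. Proof of Lemma III.1

Each subspace has dimension $d\le r+1$, and we may assume $d\ge1$. Let the columns of $W$ be an orthonormal basis of it, and put $H=W^*\Phi^*\Phi W-I$. By comparison of volumes, the unit sphere of $\mathbb R^d$ has a $\frac18$-net with at most $17^d$ points.

Suppose that $|y^*Hy|\le\frac14$ on the net. Approximating an extreme unit eigenvector of $H$ by a net point gives $\|H\|\le\frac14+\frac28\|H\|$. So $\|H\|\le\frac13$, which implies (8). By (4) and (6), the probability that some point of some net fails is at most

$$2n_2\cdot17^{r+1}\cdot2e^{-mf(1/4)}\le(17e^{-5})^{r+1}\delta\le\delta.\qquad\square$$

### B. Proof of Lemma III.2

We use the following case of the matrix Chernoff inequality [8, Theorem 1.1]. Let $H$ be a finite sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$, with $\mathbb EH=tI$. Then each of the events $\sigma_d(H)\le t/2$ and $\|H\|\ge3t/2$ has probability at most $d\,e^{-t/(10\rho)}$.

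Let $\xi_j$ be the indicator that column $j$ is sampled. Apply the inequality to

- both tails of $n=\sum_j\xi_j$, with $d=\rho=1$ and $t=\gamma n_2$;
- the upper tail of $b=\sum_{i\in\mathcal I_C}\xi_i$, with $d=\rho=1$, after adding constant summands in $[0,1]$ to raise the mean to $t=\gamma n_2/(3K)$;
- the lower tail of $V^*SS^*V=\sum_j\xi_j(V^*e_j)(V^*e_j)^*$, with $d=r$, $\rho=r\mu/n_L$ and $t=\gamma$.

By (5), each of these four events has probability at most $\delta/6$. Outside them, (9) holds. $\square$

### C. Proof of Lemma III.3

*1) The inlier block.* Put $R=Y-X-Z$, and partition $R$ and $Z$ like $Y$. With $D=Z_1-E$, we have

$$A=X_1+D+R_1.\tag{15}$$

Let $\Pi=A^\dagger A$ be the orthogonal projection onto the row space of $A$. If $Ae_j=Aw$, then $\Pi e_j=\Pi w$, so $\|\Pi e_j\|\le\nu$ for every $j$. Consider the pair

$$X'=[(X_1+D)\Pi,\ X_2],\qquad Z'=[E,\ Z_2].$$

Since $A=A\Pi$, (15) gives $Y-X'-Z'=[R_1\Pi,\ R_2]$. This has Frobenius norm at most $\|R\|_F$, so the pair is feasible. Writing $D\Pi=\sum_jD_{:,j}(\Pi e_j)^*$ and using (3),

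$$\|X'\|_*\le\|X\operatorname{diag}(\Pi,I)\|_*+\|D\Pi\|_*\le\|X\|_*+\nu\|D\|_{1,2}.$$

The optimality of $(X,Z)$ now gives

$$\lambda\|Z_1\|_{1,2}\le\lambda\|E\|_{1,2}+\nu\|D\|_{1,2}.$$

As $\|Z_1\|_{1,2}\ge\|D\|_{1,2}-\|E\|_{1,2}$, we obtain $(\lambda-\nu)\|D\|_{1,2}\le2\lambda\|E\|_{1,2}$. By (15),

$$\|X_1-A\|\le\|D\|_{1,2}+\|R_1\|_F\le\Delta.$$

*2) The outlier block.* We may assume $X\ne0$. Let $X=U_X\Sigma_XV_X^*$ be a compact SVD, fix a column index $j$, and put $v=V_X^*e_j$. For $t>0$, subtract $tU_Xve_j^*$ from $X$ and add it to $Z$. This preserves feasibility and raises $\|Z\|_{1,2}$ by at most $t\|v\|$. On the other hand,

$$X-tU_Xve_j^*=\big(U_X\Sigma_X^{1/2}\big)\big(\Sigma_X^{1/2}V_X^*-t\,\Sigma_X^{-1/2}ve_j^*\big),$$

so by (3) its nuclear norm is at most $\|X\|_*-t\|v\|^2+O(t^2)$. Letting $t\to0$, optimality forces $\|v\|\le\lambda$.

The last $b$ rows of $V_X$ therefore form a matrix $V_2$ with $\|V_2\|^2\le\|V_2\|_F^2\le b\lambda^2$. Since $Q_AX_1=Q_A(X_1-A)$ and $X_2=XV_XV_2^*$,

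$$\|Q_AX\|^2\le\|Q_AX_1\|^2+\|Q_AX_2\|^2\le\Delta^2+b\lambda^2\|Q_AX\|^2.$$

Rearranging gives the second bound. $\square$
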